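# Society of Strangers: Concurrent Thompson Sampling with Different MDPs, Different Priors and Private Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Concurrent reinforcement learning is usually analyzed for agents that face one environment, hold one prior and pool their data. We show that the $1/\sqrt n$ gain of concurrent Thompson sampling (TS) survives, in the leading term, when all three conditions are relaxed at once.

Each of $n$ agents acts for $K$ episodes in her own MDP with $S$ states, $A$ actions and horizon $H$. The MDPs are arbitrary known functions of one unknown parameter $\theta\in\Theta$. Every agent sees the policies that all the others have played, or alternatively their state-action paths. She never sees their rewards, and she runs TS with exact posteriors. Under any common prior, the Bayesian regret averaged over agents is $\tilde O(\sqrt{H^3SAdK/n}+H^5S^4A^2)$, where $d\le\log|\Theta|$ is the information about $\theta$ in the public record. In the worst case over families with $\log|\Theta|\le d\le n$, and under standard size conditions, the first term is optimal up to logarithms even for a planner who sees all the data.

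The bound persists, with a factor $\Gamma^{5/2}$, if the agents hold different, commonly known priors within a factor $\Gamma$ of the true one. For finite $\Theta$, a suitable non-explicit prior makes it hold for every $\theta$, with $d=\log|\Theta|$. Greedy and optimistic Bayesian agents who observe the same things can have per-agent regret $\Omega(\sqrt{K/\log n})$.

## 1 Introduction

Concurrent reinforcement learning asks how much faster many agents can learn than one. Chen et al. [1] motivate the question with recommendation servers, promotions for related products and fleets of vehicles. In such systems the tasks are seldom identical. Two products have different demand curves, and two vehicles have different destinations. The tasks are linked by something they all depend on, such as the tastes of a market. The agents may also belong to different owners, who start from different beliefs and see one another's prices or routes but not one another's profits.

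Regret guarantees in this area rest on the exchange of data. Optimistic agents that pool their experience obtain a linear speedup [2, 3]. Dimakopoulou and Van Roy [4] argued that sampling suits teams better because it diversifies behavior. Chen et al. [1] gave per-agent bounds of order $1/\sqrt n$ for concurrent posterior sampling (PSRL, [5]). For one agent, Goo and Hong [6] recently proved that PSRL has the minimax leading term $\tilde O(\sqrt{H^3SAK})$ under every prior. Sampling methods for related tasks [7, 8] again transmit observations or statistics of them. The open directions listed in [1] include communication cost, heterogeneous rewards, misspecification and the comparison of PSRL with optimism.

Learning from behavior alone has been studied mainly in economics, often with negative conclusions. Rational agents herd [9]. Their error exponent stays bounded as the group grows [10], and no choice of strategies removes this barrier for all agents [11]. Bandits with public actions and private payoffs are treated in [12]. The closest positive result is due to Deshpande, Mossel and Sohn [13]. Their agents share a prior, receive one initial signal each, and repeatedly announce posterior samples of the same unknown. They prove that beliefs converge to the pooled posterior, by first showing that the agents come to agree.

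Agents with different tasks have no common decision to agree on, and imitating another agent is useless. The policy of one agent also says nothing directly about the parts of $\theta$ that she does not care about. Our goal is to show that a society of Thompson samplers nevertheless learns at the minimax rate of a central planner.

### 1.1 Our Contributions

We let the agents' MDPs depend on $\theta$ in an arbitrary way, with no linearity, smoothness or similarity assumption. When every agent sees every other agent's policies or paths, unmodified TS has average Bayesian regret

$$\tilde O\Big(\sqrt{H^3SAdK/n}+H^5S^4A^2\Big)$$

under every common prior (Theorem 3.1). For finite $\Theta$, some prior turns this into a worst-case bound (Theorem 3.2). Priors that differ from the truth by a bounded density ratio cost a constant factor (Theorem 4.1).

The leading term matches, up to logarithms, a worst-case lower bound for planners with all the data (Theorem 5.1). Greedy and optimistic agents can gain as little as a factor $\sqrt{\log n}$ (Theorem 5.2). With pooled data, sampling and optimism both achieve $1/\sqrt n$. With private rewards they separate in the leading term.

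The results have three limitations.

- The agents must know the model, including one another's tasks and priors, and compute exact posteriors. We make no claim of computational efficiency.
- The additive term does not decrease with $n$. The leading term dominates once $K$ exceeds $nH^7S^7A^3/d$, up to logarithms.
- Optimality is in the worst case over families of a given size. For a particular family, raw data can be worth more than behavior.

Agents could also encode their data in deliberately chosen actions, as in multiplayer bandits [18]. Our agents use no such protocol. Each one only runs the standard algorithm on her own task.

## 2 Problem Formulation

### 2.1 Finite-Horizon Tasks with a Shared Parameter

A parameter $\theta$ is drawn from a prior $\phi$ on a standard Borel space $\Theta$. Agent $p\in[n]$ faces the episodic MDP $M_p(\theta)$, where the measurable maps $M_1,\dots,M_n$ are known. Each MDP has $S$ states, $A$ actions, horizon $H$ and a known initial state. The labels of states and actions need not mean the same thing to different agents.

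At a triple $x=(h,s,a)$, the MDP draws a reward and a next state $(r,s')\in[0,1]\times[S]$ from a law that depends on $p$, $x$ and $\theta$. Given $\theta$, all these draws use independent randomness.

Let $\pi_p^*(\theta)$ be a deterministic Markov policy that is optimal in $M_p(\theta)$ at every stage and state, with a fixed tie-breaking rule. In episode $k$, all agents simultaneously choose policies $\pi_{kp}$. Writing $V_p^\pi$ for the value at the initial state of $M_p(\theta)$, we define

$$\mathrm{Regret}_p(K)=\sum_{k=1}^K\big(V_p^*-V_p^{\pi_{kp}}\big),\qquad \mathrm{BayesRegret}(K,n,\phi)=\frac1n\sum_{p=1}^n\mathbb E\,\mathrm{Regret}_p(K).$$

### 2.2 Public and Private Information

The *path* of an episode is its sequence of triples $\tau=(x_1,\dots,x_H)$, without rewards. The *public record* $\Pi_k$ takes one of two forms, and all our results hold for both.

- **Public policies:** $\Pi_k$ lists the policies of all agents before episode $k$. No reward or transition is disclosed.
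- **Public paths:** $\Pi_k$ lists the paths of all agents before episode $k$.

The information $\mathcal F_k^p$ of agent $p$ consists of $\Pi_k$ and her own earlier policies, paths and rewards. The full history $\mathcal H_k$ combines all the $\mathcal F_k^p$.

**Definition 2.1.** The *disclosed information* is the mutual information $d=I(\theta;\Pi_K)$.

**Remark 2.1.** For finite $\Theta$, $d$ is at most the entropy of $\phi$, and hence at most $\log|\Theta|$. In general $d\le I(\theta;\mathcal H_K)$. For example, suppose the agents share unknown dynamics and have different known deterministic rewards. The table of pooled transition counts is then sufficient for $\theta$, so $d\le HS^2A\log(nK+1)$.

**Notations** We write $L=\log(3HSAK)$. The letters $C$ and $c_0$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. The notation $\tilde O$ hides powers of $L$. For functions on a finite set, $\langle f,g\rangle=\sum_xf(x)g(x)$.

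## 3 Common-Prior Case

**Algorithm** Every agent runs PSRL on what she has seen. Her posterior accounts for how the public record was generated. This is well defined by induction on $k$: the rules used before episode $k$ determine the law of $\mathcal H_k$ given $\theta$.

> **Algorithm 1: Concurrent PSRL with private rewards**
>
> **Data:** maps $M_1,\dots,M_n$ and priors $\phi_1,\dots,\phi_n$ (all equal to $\phi$ in this section).
>
> For each episode $k=1,2,\dots$, every agent $p$ does the following in parallel.
>
> 1. Draw $\theta_{kp}\sim\phi_p(\cdot\mid\mathcal F_k^p)$ with fresh randomness.
> 2. Follow $\pi_{kp}=\pi_p^*(\theta_{kp})$ for one episode.
> 3. Observe the new entries of the public record.

**Intuition for the $1/\sqrt n$ rate** Consider a bandit with mean rewards $r$. Let $\hat r=r+g$ be an unbiased estimate that the agent can compute from her own past data. Her next action $a_k$ and the optimal action $a^*$ have the same law given those data. Therefore

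$$\mathbb E\,\hat r(a_k)=\mathbb E\,\hat r(a^*)=\mathbb E\,r(a^*),\qquad\text{so}\qquad \mathbb E[r(a^*)-r(a_k)]=\mathbb E\,g(a_k).$$

A Thompson sampler thus has regret only to the extent that her choices follow her own noise.

**Decomposition of the Regret:** Imagine an outside observer who sees only the public record. In each episode the observer draws one parameter from the public posterior and solves all $n$ tasks for it. Over a block of episodes, let $D_p$ count the choices of agent $p$, and let $\bar D_p$ be the expected counts of the observer in her task. Her regret over the block is the expectation of

$$\langle D_p,g_p\rangle=\langle D_p-\bar D_p,g_p\rangle+\langle\bar D_p,g_p\rangle .$$

Given the public record, the agent and the observer choose with the same probabilities. Their counts differ by about $\sqrt K$, while $g_p$ has size about $1/\sqrt K$. So the first term grows only logarithmically in $K$.

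Summed over agents, the second term measures how well a single parameter fits $n$ separate noise sequences. The observer's draw carries at most $d$ nats about them, which limits the sum to order $\sqrt{dnK}$.

### 3.1 Bayesian Regret Bound under a Common Prior

**Theorem 3.1. (Bayesian Regret Bound Under a Common Prior)** For all maps $M_1,\dots,M_n$, every prior $\phi$ and all $n,K\ge1$, Algorithm 1 satisfies

$$\mathrm{BayesRegret}(K,n,\phi)\le CL\sqrt{\frac{H^3SA\,d\,K}{n}}+CH^5S^4A^2L^4 .$$

**Proof Sketch:** In an MDP the agent does not know her own visit probabilities, and values are nonlinear in the model. We weight her observations by the inverse posterior probability that the *optimal* policy visits each triple. This probability is a martingale, which controls the weights, and it is close to her true visit probability (Lemmas B.1 and B.2). The values of the resulting estimated MDP have martingale errors up to second-order terms (Lemma B.3). We then replace the agent by the observer (Lemma B.4) and apply one exponential inequality to the whole society. Appendices B and C give the full proof.

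Bounding selection bias by mutual information is an idea of Russo and Zou [14], which we use in the martingale form of [15]. The regularized weights follow [16]. Absorbing a second-order value error into the regret follows [17, 6].

**Remark 3.1.** Public observation cannot be weakened to observation along a connected network. Take a star whose center has a task that does not depend on $\theta$. The center's behavior is uninformative, so every other agent learns alone.

### 3.2 Worst-Case Bound

**Theorem 3.2. (Worst-Case Regret Bound)** Let $\Theta$ be finite, and fix $n$, $K$ and the maps $M_p$. There is a common prior under which Algorithm 1 satisfies, for every $\vartheta\in\Theta$,

$$\frac1n\sum_p\mathbb E[\mathrm{Regret}_p(K)\mid\theta=\vartheta]\le CL\sqrt{\frac{H^3SAK\log|\Theta|}{n}}+CH^5S^4A^2L^4 .$$

**Proof Sketch:** By Theorem 3.1, every prior performs well on parameters drawn from itself. Ky Fan's inequality then yields a prior that performs well on every parameter. The argument, given in Appendix C.2, does not construct this prior.

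## 4 Heterogeneous-Prior Case

Nature still draws $\theta$ from $\phi$, but agent $p$ now uses her own prior $\phi_p$. The agents know one another's priors and need not know $\phi$. As in [19], we measure misspecification by a density ratio.

**From a Common Prior to Different Priors** There is no longer a single public posterior. Each agent reads the record differently and must be compared with an observer who holds her prior. If these observers drew independently, their draws could together carry $n$ times as much information, and the speedup would disappear. We couple them so that they select from a few common draws.

**Theorem 4.1. (Bayesian Regret Bound Under Heterogeneous Priors)** Let $\mathcal B$ be a set of $m\ge1$ agents who run Algorithm 1 with priors satisfying

$$\Gamma^{-1}\le \frac{\mathrm d\phi_p}{\mathrm d\phi}\le\Gamma .$$

The other agents may follow any known rules based on their own information. Then, with $\theta\sim\phi$,

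$$\frac1m\sum_{p\in\mathcal B}\mathbb E\,\mathrm{Regret}_p(K)\le C\Gamma^{5/2}L\sqrt{\frac{H^3SA\,d\,K}{m}}+C\Gamma H^5S^4A^2L^4 .$$

**Proof Sketch:** We analyze each agent under her own prior. All the observers then run rejection sampling on one stream of draws from the true public posterior, in the manner of correlated sampling [20]. On average $\Gamma^2$ draws serve all of them, whatever $m$ is. Two changes of measure give the remaining powers of $\Gamma$. The proof is in Appendix C.1.

## 5 Lower Bounds

### 5.1 Planners with All the Data

**Theorem 5.1. (Centralized Lower Bound)** Let $A\ge2$, $S=3+(A^\ell-1)/(A-1)\ge6$ and $H\ge3\ell$ for some integer $\ell$. Let $K\ge HSA$ and $\log(HSA)\le d_0\le n$. There are maps $M_p$ and a prior, with $\log|\Theta|\le d_0$, under which every algorithm with access to the full history has

$$\mathrm{BayesRegret}(K,n,\phi)\ge c_0\sqrt{\frac{H^3SA\,d_0K}{n\log(HSA)}} .$$

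### 5.2 Greedy and Optimistic Agents

Give every agent the same two-armed bandit. The safe arm pays $1/2$. The risky arm is Bernoulli with mean $1/2+\theta\varepsilon$, where $\theta\in\{+1,-1\}$, $\phi(+1)=3/4$ and $\varepsilon=1/(100\sqrt{K\log 8n})$.

Call an agent *non-pessimistic* if she pulls the risky arm whenever her posterior probability of $\theta=+1$ exceeds $1/2$. This covers greedy agents, agents who add an uncertainty bonus to the posterior mean, and agents who use an upper posterior quantile.

**Theorem 5.2. (Optimism Loses the Speedup)** In this instance, with public actions and private rewards, every society of non-pessimistic agents has

$$\mathrm{BayesRegret}(K,n,\phi)\ge\frac1{600}\sqrt{\frac K{\log 8n}} .$$

On the same instance Theorem 3.1 gives $\tilde O(\sqrt{K/n}+1)$. For $n=K$, the per-agent regret of TS is polylogarithmic, while that of optimism is nearly $\sqrt K$. The mechanism is the groupthink of [10]: no private sample is decisive, so nobody deviates and almost nothing is disclosed. Both lower bounds are proved in Appendix D.

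## 6 Conclusion

Thompson samplers with different tabular tasks and boundedly different priors attain the centralized minimax leading term by observing one another's behavior. The reason is that they cannot incur much regret without disclosing information about $\theta$, and there is only a limited amount to disclose.

We do not know the best additive term, or whether an analogous result holds for average-reward MDPs. It would also be useful to know how accurately the agents must model one another.

# Supplementary Material

## A Useful Lemmas

"With high probability" (w.h.p.) means outside an event of probability at most $Ce^{-3L}$. Unless stated otherwise, union bounds range over $e^{O(L)}$ events. Whenever we take the expectation of a w.h.p. inequality, the quantity being bounded is always at most $Ce^{3L}$. The exceptional event therefore contributes $O(1)$.

We often use the reverse triangle inequality. For $X,Y\ge0$,

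$$\big(\sqrt{\mathbb EX}-\sqrt{\mathbb EY}\big)^2\le\mathbb E\big(\sqrt X-\sqrt Y\big)^2. \tag{A.1}$$

It also holds for sums and for conditional expectations.

**Lemma A.1. (Square-root concentration)** Let $(\mathcal G_j)$ be a filtration, with $j$ ranging over at most $K$ consecutive indices. Suppose $0\le Z_j\le a_j$, where $Z_j$ is $\mathcal G_{j+1}$-measurable and $a_j\in[1/4,K]$ is $\mathcal G_j$-measurable. For $\ell\ge1$, with probability at least $1-2K^2e^{-\ell}$,

$$\Big|\sqrt{\textstyle\sum_jZ_j}-\sqrt{\textstyle\sum_j\mathbb E[Z_j\mid\mathcal G_j]}\Big|\le6\sqrt{\ell\max_ja_j}.$$

*Proof.* First suppose $Z_j\le1$, and call the two sums $Z$ and $\bar Z$. For $|\lambda|\le1$ we have $e^{\lambda Z_j}\le1+(\lambda+\lambda^2)Z_j$, so $\mathbb Ee^{\lambda(Z-\bar Z)-\lambda^2\bar Z}\le1$. Apply Markov's inequality for $\lambda=\pm1/i$ with $i\le K$. With probability at least $1-2Ke^{-\ell}$,

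$$|Z-\bar Z|\le\min_{i\le K}(\bar Z/i+i\ell)\le2\sqrt{\ell\bar Z}+\ell .$$

If $\bar Z\ge\ell$, dividing by $\sqrt{\bar Z}$ gives $|\sqrt Z-\sqrt{\bar Z}|\le3\sqrt\ell$. Otherwise both square roots are at most $2\sqrt\ell$, and the same bound holds.

In general, apply this to $Z_j\mathbf 1\{a_j\le v\}/v$ for each integer $v\le K$. Then take $v=\lceil\max_ja_j\rceil\le4\max_ja_j$. □

**Lemma A.2. (Ky Fan [21])** Let $\Delta$ be a finite-dimensional simplex. If $F:\Delta\times\Delta\to\mathbb R$ is continuous in its first argument and affine in its second, then $\min_\alpha\max_\beta F(\alpha,\beta)\le\sup_\alpha F(\alpha,\alpha)$.

**Lemma A.3. (Single-agent lower bound [22])** Let $S,A,H$ be as in Theorem 5.1 and let $K'\ge HSA$. There is a family of at most $HSA$ MDPs on which every algorithm has expected regret at least $c_0\sqrt{H^3SAK'}$ over $K'$ episodes, on average over the family.

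This averaged form is what the proof of the regret lower bound in [22] establishes.

## B Analysis of One Agent

Fix an agent who runs Algorithm 1, and drop her index. In this appendix $\theta$ is drawn from *her* prior. The other agents may follow any known rules. We use two properties of her sample.

- Given $\mathcal F_k$, and hence also given $\Pi_k$, the sample $\theta_k$ has the same law as $\theta$. We call this the *sampling identity*.
- Conditioning further on $(\theta,\mathcal H_k)$ does not change the law of $\theta_k$ given $\mathcal F_k$.

Let $P_\vartheta$ be the transition kernel of her MDP under $\vartheta$, and let $P=P_\theta$. Let $\mu_{P'}^\pi(x)$ be the probability that $\pi$ visits $x$ under the kernel $P'$. Write $\mu^\pi=\mu_P^\pi$ and $\mu^*=\mu^{\pi^*(\theta)}$. Set $\Lambda=H^2S^2AL^2$.

### B.1 Visit Probabilities and Weights

Let $\eta^\pi(P',P'')\in[0,2]$ be the squared Hellinger distance between the path laws of $\pi$ under two kernels. This is the sum over paths of the squared difference of the square-root probabilities. Define

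$$\eta_k=\eta^{\pi_k}(P_{\theta_k},P),\qquad q_k(x)=\mathbb E[\mu^*(x)\mid\mathcal F_k],\qquad \tilde q_k(x)=\mathbb P(x\in\tau_k\mid\theta,\mathcal H_k).$$

**Lemma B.1.** There are $\mathcal F_k$-measurable $\epsilon_k\in[0,2]$ such that $\mathbb E\sum_{k\le K}(\eta_k+\epsilon_k)\lesssim\Lambda$ and, w.h.p.,

$$\big|\sqrt{\tilde q_k(x)}-\sqrt{q_k(x)}\big|\le\sqrt{\epsilon_k}\qquad\text{for all }k,x.$$

*Proof.* Let $N_k(x)$ count her visits to $x$ before episode $k$. Let $\hat P_k(\cdot|x)$ be the empirical next-state law, taken uniform if $N_k(x)=0$. Let $\mathcal C_k$ be the set of kernels $P'$ with

$$\sum_{s'}\Big(\sqrt{P'(s'|x)}-\sqrt{\hat P_k(s'|x)}\Big)^2\le\frac{CSL}{N_k(x)+1}\qquad\text{for all }x.$$

Given $\theta$, the successive next states drawn at $x$ can be read from an i.i.d. sequence. Applying Lemma A.1 to every prefix of this sequence shows that, w.h.p., $P\in\mathcal C_k$ for all $k$. By the sampling identity, $\mathbb P(P_{\theta_k}\notin\mathcal C_k)=\mathbb P(P\notin\mathcal C_k)$.

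Suppose $P,P'\in\mathcal C_k$. Consider the path laws that use $P$ for the first $h$ transitions and $P'$ afterwards. The laws for $h-1$ and $h$ differ in one transition. Their squared Hellinger distance is thus at most $CSL\sum_x\mu^\pi(x)/(N_k(x)+1)$, where the sum is over stage $h$. The triangle inequality and Cauchy–Schwarz give

$$\eta^\pi(P',P)\lesssim HSL\sum_x\frac{\mu^\pi(x)}{N_k(x)+1}. \tag{B.1}$$

Define $\epsilon_k=\max_{P'\in\mathcal C_k}\mathbb E[\eta^{\pi_k}(P_{\theta_k},P')\mid\mathcal F_k]$, with $P'$ held fixed inside the expectation. On the event $P\in\mathcal C_k$, the triangle inequality through $P$ and (B.1) yield

$$\mathbb E[\eta_k\mid\theta,\mathcal H_k]\le\epsilon_k\lesssim HSL\sum_x\frac{\tilde q_k(x)}{N_k(x)+1}+\mathbb P(P_{\theta_k}\notin\mathcal C_k\mid\mathcal F_k).$$

For each $x$ we have $\sum_k\mathbf 1\{x\in\tau_k\}/(N_k(x)+1)\le1+\log K\le L$. Summing over $k$ and taking expectations proves the first claim.

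Given $(\theta,\mathcal H_k)$, the numbers $q_k(x)$ and $\tilde q_k(x)$ are the means of $\mu^{\pi_k}_{P_{\theta_k}}(x)$ and $\mu^{\pi_k}(x)$. By (A.1), $(\sqrt{\tilde q_k(x)}-\sqrt{q_k(x)})^2\le\mathbb E[\eta_k\mid\theta,\mathcal H_k]$. This proves the second claim. □

For the rest of the appendix, fix $1\le t<K$ and the block $\mathcal K=\{t+1,\dots,\min(2t,K)\}$. The episodes $j\le t$ supply the data. Define

$$w_j(x)=\frac1{q_j(x)+\epsilon_j+1/t}\in[\tfrac14,t],\qquad \bar w(x)=\max_{j\le t}w_j(x),$$

$$u(x)=\frac1t\Big(\bar w(x)+\sum_{j\le t}w_j(x)\epsilon_j\Big)\in[0,2],\qquad D=\sum_{k\in\mathcal K}\mu^{\pi_k}.$$

**Lemma B.2.** For $\gamma>0$, let $c(x)=\min\{1,\gamma\bar w(x)\}$. Then

$$t\,\mathbb E\langle\mu^*,u\rangle+\mathbb E\langle D,u\rangle\lesssim HSA\Lambda,\qquad \mathbb E\langle D,c\rangle\lesssim\gamma tHSAL+H\Lambda .$$

*Proof.* Fix $x$ and $v\ge1$. Let $\sigma$ be the first $j$ with $w_j(x)>v$. It is a stopping time, so

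$$\mathbb E[\mu^*(x)\mathbf 1\{\bar w(x)>v\}]=\mathbb E[q_\sigma(x)\mathbf 1\{\sigma\le t\}]\le1/v .$$

Integrating over $v$ gives $\mathbb E[\mu^*(x)\bar w(x)]\le1+\log t\le L$. Also $\mathbb E[\mu^*(x)w_j(x)\epsilon_j]=\mathbb E[q_j(x)w_j(x)\epsilon_j]\le\mathbb E\epsilon_j$. Hence $t\,\mathbb E\langle\mu^*,u\rangle\lesssim HSA\Lambda$ and $\mathbb E\langle\mu^*,c\rangle\le\gamma HSAL$.

Now let $\psi$ be $u$ or $c$. Its sum along any path is at most $2H$. Applying $a\le2b+2(\sqrt a-\sqrt b)^2$ to path probabilities gives

$$\langle\mu^{\pi_k},\psi\rangle\le2\langle\mu^{\pi_k}_{P_{\theta_k}},\psi\rangle+4H\eta_k .$$

For $k\in\mathcal K$, the function $\psi$ is $\mathcal F_k$-measurable. The sampling identity and Lemma B.1 therefore give $\mathbb E\langle D,\psi\rangle\le2t\,\mathbb E\langle\mu^*,\psi\rangle+CH\Lambda$. □

### B.2 Regret and the Agent's Own Noise

If episode $j$ visits $x=(h,s,a)$ and produces $(r,s')$, set $\xi_j(x)=r+V_{h+1}^*(s')-Q_h^*(s,a)$. Given $\theta$ and everything before this draw, $\xi_j(x)$ has mean zero and lies in an interval of length $H$. Define

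$$g(x)=\frac1t\sum_{j\le t:\,x\in\tau_j}w_j(x)\xi_j(x),\qquad b(x)=\frac1t\sum_{j\le t:\,x\in\tau_j}w_j(x).$$

Let $R(\mathcal K)$ be her expected regret over the block.

**Lemma B.3.** W.h.p., for all $x$,

$$b(x)\lesssim L,\qquad |g(x)|\lesssim HL\min\{1,\sqrt{Su(x)}\}. \tag{B.2}$$

Moreover, $R(\mathcal K)\le2\,\mathbb E\langle D,g\rangle+CH^5S^4A^2L^3$.

*Proof.* **An estimated MDP.** Represent an outcome $(r,s')$ by the probability vector on $\{0,1\}\times[S]$ that has mass $r$ at $(1,s')$ and mass $1-r$ at $(0,s')$. Let $J_x$ be its mean at $x$, given $\theta$. Values depend on the MDP only through the vectors $J_x$.

Let $\hat J_x$ be the average of the outcome vectors seen at $x$ in episodes $j\le t$, with weights $w_j(x)$. Take it uniform if there are none. These vectors define an $\mathcal F_{t+1}$-measurable MDP, whose values we denote by $\hat V$.

Fix $x$ and suppress it from $w_j,u,b$. Put $\beta=\frac1t\sum_{j\le t}w_j\tilde q_j(x)$. On the event of Lemma B.1,

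$$\big|\sqrt{w_j\tilde q_j(x)}-1\big|\le2\sqrt{w_j(\epsilon_j+1/t)},$$

so (A.1) gives $|\sqrt\beta-1|\le2\sqrt u$. Apply Lemma A.1 with the filtration generated by $(\theta,\mathcal H_j)$ and with $a_j=w_j$. W.h.p., for all coordinates $y$,

$$\Big|\sqrt{b\hat J_x(y)}-\sqrt{\beta J_x(y)}\Big|+\big|\sqrt b-\sqrt\beta\big|\lesssim\sqrt{Lu}.$$

Since $\hat J_x(y),J_x(y)\le1$, it follows that $|\sqrt b-1|$ and $|\sqrt{\hat J_x(y)}-\sqrt{J_x(y)}|$ are at most $C\sqrt{Lu}$. Consequently

$$|b-1|\lesssim\sqrt{Lu}+Lu,\qquad |\hat J_x(y)-J_x(y)|\lesssim\sqrt{J_x(y)Lu}+Lu,\qquad \|\hat J_x-J_x\|_1^2\lesssim SLu. \tag{B.3}$$

Let $U_h(i,s')=i+V_{h+1}^*(s')$ and $f(x)=\langle\hat J_x-J_x,U_h\rangle$. Then $g=bf$ and $|f|\lesssim H\min\{1,\sqrt{SLu}\}$. By (B.3), $b\lesssim L$. The bounds $|g|\le Hb$ and $|g|\le|f|+H|b-1|$ now give (B.2). We also obtain

$$|f-g|=|1-b|\,|f|\lesssim H\sqrt SLu. \tag{B.4}$$

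**Linearization.** Work on the event where (B.3) holds for all $x$, and fix any policy $\pi$. Write $\mathbb E^\pi$ for expectation over its path in the true MDP. Put $e_h=\hat V_h^\pi-V_h^\pi$ and $\Delta_h=V_h^*-V_h^\pi\ge0$, and evaluate $e_1,\Delta_1$ at the initial state. Subtracting the two Bellman equations and unrolling gives

$$e_1=\langle\mu^\pi,f\rangle+\sum_{x=(h,s,a)}\mu^\pi(x)\,\langle\hat J_x-J_x,\;e_{h+1}-\Delta_{h+1}\rangle .$$

Both $|e_h|$ and $\Delta_h$ are at most $H$. By (B.3) and the AM–GM inequality in each of the $2S$ coordinates,

$$|\langle\hat J_x-J_x,e_{h+1}-\Delta_{h+1}\rangle|\le\frac{\langle J_x,\Delta_{h+1}\rangle}{2H}+\frac{\langle J_x,e_{h+1}^2\rangle}{H^2}+CH^2SLu(x).$$

For the first term, $\mathbb E^\pi\Delta_h(s_h)\le\Delta_1$, because $\Delta_h$ is the expected sum of the nonnegative action gaps from stage $h$ on.

For the second term, the same unrolling gives $|e_h(s)|\le H\,\mathbb E^\pi[\sum_{i\ge h}\|\hat J_{x_i}-J_{x_i}\|_1\mid s_h=s]$. By Cauchy–Schwarz and (B.3), $\mathbb E^\pi e_h(s_h)^2\lesssim H^3SL\langle\mu^\pi,u\rangle$.

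Summing over stages and using (B.4), we obtain for all $\pi$ simultaneously

$$\big|\hat V_1^\pi-V_1^\pi-\langle\mu^\pi,g\rangle\big|\le\tfrac12(V_1^*-V_1^\pi)+CH^2SL\langle\mu^\pi,u\rangle. \tag{B.5}$$

**Conclusion.** For $k\in\mathcal K$, the sampling identity gives $\mathbb E\hat V_1^{\pi_k}=\mathbb E\hat V_1^{\pi^*(\theta)}$. Apply (B.5) to both policies and sum over the block:

$$\tfrac12R(\mathcal K)\le\mathbb E\langle D,g\rangle-|\mathcal K|\,\mathbb E\langle\mu^*,g\rangle+CH^2SL\,\mathbb E\langle D+t\mu^*,u\rangle+C.$$

The second term vanishes, because $\mu^*$ is a function of $\theta$ and $\mathbb E[g\mid\theta]=0$. By Lemma B.2, the third is at most $CH^3S^2AL\Lambda=CH^5S^4A^2L^3$. □

### B.3 Replacing the Agent by the Observer

Let $\rho_k$ be the law of $\theta$ given $\Pi_k$. For $\vartheta\in\Theta$, define a vector $Y(\vartheta)$ with entries in $[0,1]$ by

$$Y(\vartheta)=\begin{cases}\mu_P^{\pi^*(\vartheta)}&\text{if policies are public,}\\ \mu_{P_\vartheta}^{\pi^*(\vartheta)}&\text{if paths are public.}\end{cases}$$

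In both cases $Y(\vartheta)$ depends only on $(\theta,\vartheta)$. Put $\bar D=\sum_{k\in\mathcal K}\int Y\,\mathrm d\rho_k$ and $\delta=|\sqrt D-\sqrt{\bar D}|$.

**Lemma B.4.** For every $x$, $\mathbb E\,\delta(x)^2\lesssim\Lambda$.

*Proof.* **Public policies.** Fix a deterministic kernel $P'$. The variable $\mu_{P'}^{\pi_k}(x)$ is determined by $\Pi_{k+1}$. By the sampling identity, its mean given $\Pi_k$ is $\int\mu_{P'}^{\pi^*(\vartheta)}(x)\,\rho_k(\mathrm d\vartheta)$.

Apply Lemma A.1 with $\ell=CHS^2AL$. Take a union bound over the at most $e^{HS^2AL}$ kernels whose entries are multiples of $1/(HSK)$. One of these kernels is within $\ell_1$ distance $1/(HK)$ of $P$ in every row. Using it in place of $P$ changes each visit probability by at most $1/K$, and so changes $D(x)$ and $\bar D(x)$ by at most $1$. Hence $\delta(x)^2\lesssim HS^2AL$ w.h.p.

**Public paths.** Let $W=\sum_{k\in\mathcal K}\mathbf 1\{x\in\tau_k\}$. Apply Lemma A.1 to $W$ twice, with the filtrations generated by $(\theta,\mathcal H_k,\pi_k)$ and by $\Pi_k$. W.h.p., $\sqrt W$ is within $C\sqrt L$ of both $\sqrt{D(x)}$ and $\sqrt{W'}$, where

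$$W'=\sum_{k\in\mathcal K}\mathbb E[\mu^{\pi_k}(x)\mid\Pi_k].$$

By the sampling identity, $\bar D(x)=\sum_{k\in\mathcal K}\mathbb E[\mu_{P_{\theta_k}}^{\pi_k}(x)\mid\Pi_k]$. So (A.1) gives $(\sqrt{W'}-\sqrt{\bar D(x)})^2\le\sum_k\mathbb E[\eta_k\mid\Pi_k]$, and Lemma B.1 finishes the proof. □

For $\gamma>0$, define a truncated and penalized version of $g$:

$$z(x)=\frac1t\sum_{j\le t:\,x\in\tau_j,\ \gamma w_j(x)\le1}\Big(w_j(x)\xi_j(x)-\gamma Hw_j(x)^2\Big).$$

**Lemma B.5.** For every $\gamma>0$,

$$R(\mathcal K)\le2\,\mathbb E\langle\bar D,z\rangle+C\gamma tH^2SAL^2+CH^5S^4A^2L^3 .$$

*Proof.* Comparing $g$ and $z$ term by term gives $|g-z|\le Hbc$, with $c$ as in Lemma B.2. Also $|D-\bar D|\le2\delta\sqrt D+\delta^2$ and $\bar D\le2D+2\delta^2$. By (B.2) and the inequality $2\delta\sqrt{SDu}\le\delta^2+SDu$, w.h.p.

$$\langle D,g\rangle-\langle\bar D,z\rangle=\langle D-\bar D,g\rangle+\langle\bar D,g-z\rangle\lesssim HL\Big(S\langle D,u\rangle+\langle D,c\rangle+\sum_x\delta(x)^2\Big).$$

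By Lemmas B.2 and B.4, the expectation of the right side is at most $C\gamma tH^2SAL^2+CH^2S^2AL\Lambda$. Now apply Lemma B.3. □

## C Proofs of the Upper Bounds

### C.1 Proof of Theorems 3.1 and 4.1

Theorem 3.1 is the case $\Gamma=1$, $m=n$ of Theorem 4.1, so we prove the latter. We restore the agent index, and all sums over $p$ run over $\mathcal B$.

Let $\mathbb E$ refer to $\theta\sim\phi$ and $\mathbb E_p$ to $\theta\sim\phi_p$. Put $\omega_p=\mathrm d\phi_p/\mathrm d\phi$. The law of the history given $\theta$ is the same in both cases, so $\mathbb E_p[X]=\mathbb E[\omega_p(\theta)X]$. Fix $t$ and $\gamma$, common to all agents.

**One exponential inequality for the society.** Condition on $\theta$, and fix vectors $y_p$ with entries in $[0,1]$. We claim that

$$\mathbb E\Big[\exp\Big(\frac{\gamma t}H\sum_p\langle y_p,z_p\rangle\Big)\,\Big|\,\theta\Big]\le1. \tag{C.1}$$

Reveal the episodes in order. Within each episode, reveal all policies and then the outcomes one at a time. An outcome that enters $z_p(x)$ adds

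$$\gamma wy\,\xi/H-\gamma^2w^2y$$

to the exponent, where its weight $w$ and $y=y_p(x)$ are known before it is drawn. By Hoeffding's lemma, the exponential of this increment has conditional mean at most $\exp(\gamma^2w^2y^2/8-\gamma^2w^2y)\le1$. This proves (C.1).

**Coupling the observers.** Fix $k\in\mathcal K$. Let $\rho$ be the law of $\theta$ given $\Pi_k$ under the true prior. By Bayes' rule, the public posterior $\rho_{kp}$ under $\phi_p$ is proportional to $\omega_p\rho$.

Draw independent uniforms $\upsilon_1,\upsilon_2,\dots$ on $[0,1]$. Let $\kappa$ be the first index with $\upsilon_\kappa\le\Gamma^{-2}$, so that $\kappa$ has mean $\Gamma^2$. Draw $\vartheta_1,\dots,\vartheta_\kappa$ independently from $\rho$. Let $\theta_p'$ be the first $\vartheta_i$ with $\upsilon_i\le\omega_p(\vartheta_i)/\Gamma$. Such an index $i\le\kappa$ exists because $\omega_p\ge\Gamma^{-1}$. This is rejection sampling, so $\theta_p'\sim\rho_{kp}$.

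Let $\nu$ be the resulting law of $\boldsymbol\theta'=(\theta_p')_{p\in\mathcal B}$. Let $\nu_0$ be the law produced by the same procedure with $\phi$ in place of $\rho$. It does not depend on the history. By data processing and additivity of relative entropy,

$$\mathbb E\,\mathrm{KL}(\nu\|\nu_0)\le\Gamma^2\,\mathbb E\,\mathrm{KL}(\rho\|\phi)=\Gamma^2I(\theta;\Pi_k)\le\Gamma^2d .$$

**Bounding the observers' fit to the noise.** Define

$$\Psi(\boldsymbol\theta')=\frac{\gamma t}{H}\sum_p\frac{\omega_p(\theta)}\Gamma\,\langle Y_p(\theta_p'),z_p\rangle .$$

For fixed $\boldsymbol\theta'$, inequality (C.1) applies with $y_p=\omega_p(\theta)Y_p(\theta_p')/\Gamma$ and gives $\mathbb Ee^{\Psi(\boldsymbol\theta')}\le1$. The Donsker–Varadhan inequality states that

$$\int\Psi\,\mathrm d\nu\le\mathrm{KL}(\nu\|\nu_0)+\log\int e^\Psi\mathrm d\nu_0 .$$

Taking expectations and using Jensen's inequality, we get $\mathbb E\int\Psi\,\mathrm d\nu\le\Gamma^2d$. Equivalently,

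$$\sum_p\mathbb E_p\Big\langle\int Y_p\,\mathrm d\rho_{kp},\;z_p\Big\rangle\le\frac{H\Gamma^3d}{\gamma t}.$$

Summing over the at most $t$ episodes of the block gives $\sum_p\mathbb E_p\langle\bar D_p,z_p\rangle\le H\Gamma^3d/\gamma$.

**Summing the blocks.** By Lemma B.5,

$$\frac1m\sum_pR_p(\mathcal K)\le\frac{2H\Gamma^3d}{m\gamma}+C\gamma tH^2SAL^2+CH^5S^4A^2L^3 .$$

The infimum over $\gamma>0$ of the first two terms is at most $CL\sqrt{\Gamma^3H^3SAdt/m}$.

The blocks with $t=1,2,4,\dots$ cover all episodes except the first, which costs at most $H$. There are $O(L)$ blocks, and their values of $\sqrt t$ sum to $O(\sqrt K)$. Finally, regret is nonnegative, so $\mathbb E\,\mathrm{Regret}_p(K)\le\Gamma\,\mathbb E_p\mathrm{Regret}_p(K)$. This gives the stated bound. □

### C.2 Proof of Theorem 3.2

For a common prior $\phi$ of full support, let $G(\phi,\vartheta)$ be the average expected regret given $\theta=\vartheta$. We first show that $G$ is continuous in $\phi$.

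There are finitely many outcome laws, so they have bounded densities with respect to one finite product measure on $[0,1]\times[S]$. Given $\theta$, the density of a history is a product of outcome densities, which do not involve $\phi$, and of the agents' probabilities of choosing their policies.

We claim that, for each fixed view of an agent, each choice probability is continuous in $\phi$, and that whether it vanishes does not depend on $\phi$. Suppose this holds before episode $k$. The likelihood of a view at episode $k$ is obtained by integrating out what the agent has not seen. It is continuous by dominated convergence, and whether it vanishes does not depend on $\phi$. Bayes' rule then gives the claim at episode $k$, where we assign a fixed policy to views that have likelihood zero under every parameter. By induction and dominated convergence, $G$ is continuous.

For a distribution $\alpha$ on $\Theta$, let $\bar\alpha$ be the equal mixture of $\alpha$ and the uniform distribution. Define $F(\alpha,\beta)=\sum_\vartheta\beta(\vartheta)G(\bar\alpha,\vartheta)$. Since $\alpha\le2\bar\alpha$ and $G\ge0$, the value $F(\alpha,\alpha)$ is at most twice the bound of Theorem 3.1 with $d=\log|\Theta|$. Lemma A.2 gives an $\alpha$ for which this bound holds against every $\beta$. The prior $\bar\alpha$ has the required property. □

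## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.1

Let $v=\lfloor d_0/\log(HSA)\rfloor$, so $1\le v\le n$. Split the agents into $v$ groups of sizes $n_i\ge n/(2v)$. Give all agents of group $i$ one MDP, drawn uniformly from the family of Lemma A.3 with $K'=n_iK$, independently across groups. Let $\theta$ list these MDPs. Then $\log|\Theta|\le d_0$.

A single learner can reproduce any planner's play in group $i$. She runs the group's episodes one after another and simulates the other groups internally. So group $i$ has total expected regret at least $c_0\sqrt{H^3SAn_iK}$.

Summing over groups and dividing by $n$ gives $c_0\sqrt{H^3SAKv/(2n)}$. The theorem follows from $v\ge d_0/(2\log(HSA))$. □

### D.2 Proof of Theorem 5.2

Generate each agent's risky rewards $r_1,\dots,r_K$ in advance. The log-likelihood ratio of the first $k$ of them is $\lambda\sum_{j\le k}(2r_j-1)$, where $\lambda=\log\frac{1+2\varepsilon}{1-2\varepsilon}\le5\varepsilon$. Call a sequence *quiet* if all its prefixes have log-likelihood ratio in $[-\frac12,\frac12]$.

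By Hoeffding's maximal inequality, under either value of $\theta$ and with probability at least $1-1/(4n)$, all these ratios have absolute value at most

$$5\varepsilon\big(2\varepsilon K+\sqrt{2K\log8n}\big)<\tfrac12 .$$

Hence all $n$ sequences are quiet with probability at least $3/4$.

We show by induction that, if every agent's first $k-1$ rewards are quiet, then everyone pulls the risky arm in episodes $1,\dots,k$. For $k=1$ this follows from the prior.

For $k>1$, an agent has seen a quiet prefix of her own and a record containing only risky pulls. Given her prefix, the induction hypothesis shows that this record has probability between $3/4$ and $1$ under either value of $\theta$. Her posterior odds of $\theta=+1$ are therefore at least $3\cdot e^{-1/2}\cdot\frac34>1$, and she pulls the risky arm again.

So with probability at least $\frac14\cdot\frac34$, we have $\theta=-1$ and everyone pulls the risky arm throughout. The per-agent Bayesian regret is at least $\frac3{16}\varepsilon K\ge\frac1{600}\sqrt{K/\log8n}$. □
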